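# Beyond Redundancy: Minimizing CNF Encodings is $\Sigma^p_3$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CNF formula can often be shortened by introducing auxiliary variables, if only its consequences on the original variables have to be preserved. We study the complexity of finding the smallest such encoding. Deciding whether a formula has an encoding with at most $k$ literal occurrences is $\Sigma^p_3$-complete, even if the given formula has no auxiliary variables. This is one level above minimization under logical equivalence. We also measure size by the number of clauses, allowing auxiliary variables in the given formula. The problem is again $\Sigma^p_3$-complete, checking that the given encoding is optimal is $\Pi^p_3$-complete, and approximating the optimum for a formula of $m$ clauses within a factor $m^{1/3-\epsilon}$ is $\Sigma^p_3$-hard.

## 1 Introduction

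A set of clauses can be made smaller in three ways. We may delete clauses that follow from the others. We may replace the set by a logically equivalent one. Finally, we may replace it by a set that contains new variables and has the same consequences on the variables of interest. Such a set is called an *encoding*, and the relation between the two sets is *var-equivalence* [LLM03].

The third way is the usual one in satisfiability solving. Constraints are translated into clauses with auxiliary variables [Tse68], and preprocessors introduce further variables to shrink their input [MHB12]. The smallest number of clauses in an encoding has been studied for specific constraints [KSV19] and as a complexity measure of Boolean functions [KPS26]. This paper is about the cost of finding a smallest encoding.

The first two ways are well understood. Liberatore [Lib05] proved that the existence of an equivalent subset of a given size is $\Sigma^p_2$-complete. Umans [Uma01] proved the same for arbitrary equivalent formulae in normal form. For formulae of unrestricted shape, $\Sigma^p_2$-completeness was proved under Turing reductions in [BU11] and under many-one reductions in [Jaa26]. Rewriting optimally is therefore no harder than deleting optimally.

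Less is known about var-equivalence. Checking whether a clause can be deleted is $\Pi^p_2$-complete [Lib05]. If variables are forgotten and none may be added, deciding whether the result fits in a size given in unary is $D^p_2$-hard and in $\Sigma^p_3$ [Lib20a]. If variables may be added, minimization is NP-hard already for a restricted class of Horn formulae [Lib20b]. To our knowledge, the complexity of the general problem with new variables had not been determined.

Table 1 contains our results. The reductions are deterministic and many-one, and no restriction is placed on how the new variables are used.

| Problem | Auxiliary variables in the input | Complexity |
|---|---|---|
| Encoding with at most $k$ literal occurrences | allowed or not | $\Sigma^p_3$-complete |
| Encoding with at most $k$ clauses | allowed | $\Sigma^p_3$-complete |
| No encoding has fewer clauses than the input | allowed | $\Pi^p_3$-complete |
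| Least number of clauses, within a factor $m^{1/3-\epsilon}$ | allowed | $\Sigma^p_3$-hard |

*Table 1: Complexity of minimizing encodings. The input has $m$ clauses.*

The main difficulty is proving lower bounds on size. Under logical equivalence, a smallest formula can be taken to consist of prime implicates. An encoding is instead an arbitrary nondeterministic computation, whose variables need not mean anything in terms of the given formula.

The first line of the table has a further difficulty. If the input has no auxiliary variables, the function to be encoded is easy to evaluate, so the third quantifier cannot come from it. In our reduction it comes from the short encoding, which accepts an obvious model of the input only by guessing a solution to a satisfiability problem.

We follow the method used in [Lib05] for redundancy: clauses receive private variables, so that most of the formula is known to be needed. Here this has to be proved against all encodings, and not only against subsets.

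## 2 Encodings and Var-Equivalence

A *formula* is a finite set of non-tautological clauses. We write $|\Pi|$ for the number of clauses of $\Pi$, and $\|\Pi\|$ for its *length*, the number of literal occurrences. Given a set $V$ of *visible* variables, all other variables are *auxiliary*. A *point* is a truth assignment to $V$.

**Definition 1.** A formula $\Pi$ *encodes* the function $f$ on points such that $f(v)=1$ if and only if $v$ extends to a model of $\Pi$. Two formulae are *var-equivalent* with respect to $V$ if they encode the same function.

We call a point *true* or *false* according to the value of $f$. A *model of* a true point is a model of the encoding that extends it.

**Example 1.** The nine clauses $a_i\vee b_j$ with $1\le i,j\le 3$ are not logically equivalent to any smaller set. With respect to their six variables, they are var-equivalent to the six clauses $a_i\vee y$ and $b_j\vee\neg y$.

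We use the *Tseitin clauses* of a circuit [Tse68]. They have one variable for each gate, state that every gate has its correct value, and have length linear in the size of the circuit.

The following observation locates a clause in an unknown encoding.

**Lemma 1.** *Let $\Pi$ encode $f$. Let $v$ be a false point that becomes true when the variable $x$ is changed from $0$ to $1$. Then some clause of $\Pi$ contains the literal $x$ and has all its visible literals false in $v$.*

*Proof.* Take a model of the true point and set $x$ to $0$. Some clause is now falsified, and it contains $x$. ∎

A bound on the number of clauses does not by itself bound the number of variables. The matching argument behind Tarsi's lemma [AL86] supplies such a bound.

**Lemma 2.** *An encoding with the least possible number of clauses has no more auxiliary variables than clauses.*

*Proof.* For a set $Y$ of auxiliary variables of the encoding, let $N(Y)$ be the set of clauses that mention a variable of $Y$. If the claim fails, there is a minimal nonempty $Y$ with $|N(Y)|\le|Y|$. By minimality, $|N(Y)|=|Y|$ and Hall's condition holds on $Y$. Each clause of $N(Y)$ can therefore be satisfied by its own variable of $Y$. These variables occur nowhere else, so deleting $N(Y)$ gives a smaller encoding. ∎

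Both reductions start from a quantified formula $\Phi=\exists x\forall y\exists z.\,\phi$, where $x$, $y$ and $z$ are strings of variables. Deciding its truth is $\Sigma^p_3$-complete. We first turn $\Phi$ into a hitting set problem with a large gap. The technique is that of Umans [Uma99], applied at the third level by Mossel and Umans [MU02].

We use the following case of the extractors of [GUV09]. For $2\mu\le N$ there is a function
$$\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^{O(\log N)}\to\{0,1\}^\mu,$$
computable in time polynomial in $N$, with this property. If its first argument is uniform on a set of at least $2^{2\mu}$ strings, and its second argument is uniform and independent, then its value is within statistical distance $1/4$ of uniform.

**Lemma 3.** *Fix an integer $C\ge2$. From $\Phi$ one can compute in polynomial time numbers $k$ and $M\ge k^C$, with $k$ larger than any prescribed constant, and a circuit $Q(e,o)$ of size at most $kM^2$, with the following properties. The first $M$ bits of $e$ describe a set $E(e)\subseteq[M]=\{1,\dots,M\}$. Call $e$* valid *if $Q(e,o)=0$ for all $o$.*

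1. *If $\Phi$ is true, some $I\subseteq[M]$ with $|I|\le k$ intersects $E(e)$ for every valid $e$.*
2. *If $\Phi$ is false, every $E\subseteq[M]$ with $|E|\ge M/2$ is $E(e)$ for some valid $e$.*

*The number $M$ is a power of two and is polynomial in the length of $\Phi$.*

*Proof.* Let $N$ be the length of $\Phi$, which padding makes as large as needed. Add dummy variables so that $x$ has $N$ bits. Let $k=N^c$ for a sufficiently large absolute constant $c$, and let $M=2^\mu$ be the least power of two that is at least $k^C$. Let $S_x\subseteq[M]$ be the set of values of $\mathrm{Ext}(x,\cdot)$, so that $|S_x|\le k$. If $|E|\ge M/2$, the extractor property implies that fewer than $M^2$ strings $x$ have $S_x\cap E=\emptyset$.

The string $e$ consists of a set $E$ and a list of $M^2$ pairs $(x_i,y_i)$. The circuit $Q$ accepts when $o$ is one of the following objections to $e$:

- an index $i$ and a string $z$ such that $\phi(x_i,y_i,z)$ is true;
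- a string $x$, different from all $x_i$, such that $S_x\cap E=\emptyset$.

This takes $M^2N^{O(1)}\le kM^2$ gates.

Suppose that $\Phi$ is true, with witness $x$. A valid $e$ cannot list $x$, because of the first objection. By the second, $S_x$ intersects $E(e)$, and we take $I=S_x$.

Suppose that $\Phi$ is false. Every $x$ has a $y$ such that $\phi(x,y,\cdot)$ is unsatisfiable. Given $E$, list such a pair for each $x$ with $S_x\cap E=\emptyset$, and fill up the list with arbitrary pairs of this kind. The resulting $e$ is valid. ∎

## 3 Complexity Results

The two measures of size need different reductions. The two subsections are independent, and their notation is local to each.

### 3.1 Number of Literals

We build a formula made of many copies of a small device. The cheapest encodings of the device contain one auxiliary variable for each variable of a satisfiability problem. They can enforce certain further clauses at no cost, but only by solving that problem. Any clause of the problem can be waived for two literals per copy. The length of a shortest encoding thus depends on how many clauses must be waived.

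The first step puts Lemma 3 in this form.

**Lemma 4.** *From $\Phi$ one can compute in polynomial time:*

- *numbers $k\ge128$ and $M\ge k^2$;*
- *a set of at least two variables, called* wires*;*
- *a set of* rows*, each positive or negative, with at least $M$ rows of each sign;*
- *a circuit that maps each input string $\eta$ to a list of clauses $\gamma_j$, one for each row $j$, where $\gamma_j$ consists of wire literals of the sign of $j$.*

*They have the following properties.*

1. *For some $\eta$, every $\gamma_j$ contains all literals of its sign.*
2. *If $\Phi$ is true, there is a set $I$ of at most $k$ rows such that $\{\gamma_j\mid j\notin I\}$ is satisfiable for every $\eta$.*
3. *Suppose that $\Phi$ is false, and that at most $M/2$ rows and wires in total are marked. Then, for some $\eta$, the clauses that lie in unmarked rows and contain only unmarked wires form an unsatisfiable set.*

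*Proof.* Apply Lemma 3 with $C=2$. Take the Tseitin clauses of $Q$, together with unit clauses that fix $e$ and make the output true. For each variable $y$, replace $\neg y$ by a new variable $y'$ and add the clause $\neg y\vee\neg y'$. The result $\psi_e$ is satisfiable if and only if $e$ is not valid. Each of its clauses is positive or negative, and the number of each kind does not depend on $e$.

There are $M$ *groups*. Each group has its own wires $g_1,\dots,g_M$, its own wires for the variables of $\psi_e$, and its own rows for the clauses of $\psi_e$. There are also positive rows $1,\dots,M$ and two wires $z^+,z^-$.

A string $\eta$ names a string $e$ and a group. Using the wires of that group:

- put $g_i$ in row $i$, for each $i\in E(e)$;
- put $\psi_e$ in the rows of the group, adding $\bigvee_{i\in E(e)}\neg g_i$ to each of its negative clauses;
- put $z^+$ or $\neg z^-$ in every other row, according to its sign.

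One extra bit of $\eta$ selects instead the list of property 1, which is satisfied by $z^+=1$ and $z^-=0$.

Let $\Phi$ be true, and take $I$ from Lemma 3. If $e$ is not valid, the whole list is satisfiable. Otherwise there is $i\in I\cap E(e)$. Setting $g_i$ and $z^-$ to false and all other wires to true satisfies every row but $i$.

Let $\Phi$ be false. Choose a group with no marks, and a valid $e$ such that $E(e)$ is the set of unmarked rows in $[M]$. The rows of $E(e)$ and those of the group are jointly unsatisfiable. ∎

We now define a formula $\Pi_0$, all of whose variables are visible. Below, $\lambda$ ranges over wire literals, and a double index $j\lambda$ is used only when $\lambda$ has the sign of row $j$.

Let $\Delta$ be the Tseitin clauses of the circuit of Lemma 4, where the output $u_{j\lambda}$ tells whether $\lambda\in\gamma_j$. The *controls* are the variables of $\Delta$ and two further variables $t$ and $w$.

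There are also $R$ *slots*, where $R$ is fixed below. Each slot has its own *row variables* $b_j$, *arcs* $a_{j\lambda}$ and *setters* $s_\lambda$. We omit the index of the slot. These are the *slot variables*. Arcs and setters are called *switches*, and $W$ is their total number over all slots. Two arcs $a_{j\lambda}$ and $a_{j'\neg\lambda}$ of the same slot are *opposite*; their rows have different signs and are therefore distinct.

The formula $\Pi_0$ consists of $\Delta$ and, for each slot, all clauses

$$\neg a_{j\lambda}\vee\neg a_{j'\neg\lambda}\vee b_j\vee b_{j'}\tag{1}$$

$$\neg t\vee\neg s_\lambda\vee\neg s_{\neg\lambda},\qquad \neg t\vee\neg s_\lambda\vee\neg a_{j\lambda}\vee b_j\tag{2}$$

$$\neg w\vee b_j,\qquad \neg w\vee s_\lambda,\qquad \neg w\vee\neg u_{j\lambda}\vee a_{j\lambda}.\tag{3}$$

Let $f$ be its function.

The short encodings of $f$ use auxiliary variables $G_\lambda$, $A_{j\lambda}$ and $H_{j\lambda}$ that are common to all slots. For a set $I$ of rows, let $\Delta_I$ consist of $\Delta$, all clauses
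$$\neg t\vee G_\lambda,\qquad \neg w\vee\neg u_{j\lambda}\vee A_{j\lambda},\qquad \neg H_{j\lambda}\vee u_{j\lambda},\qquad \neg H_{j\lambda}\vee G_\lambda,$$
and the clause $\neg w\vee\bigvee_\lambda H_{j\lambda}$ for each $j\notin I$. This formula does not depend on the number of slots. We set
$$R=\|\Delta_\emptyset\|,\qquad K=2W+(2k+1)R.$$
In particular, there are at most $R$ controls.

We first consider encodings of a special form. Theorem 1 will remove this restriction.

**Definition 2.** An encoding of $f$ is *normal* if:

1. each slot variable $x$ occurs positively only in one clause $x\vee\neg\hat x$, called its *port*, where $\hat x$ is a literal on a control or an auxiliary variable;
2. each switch occurs negatively exactly once, and no row variable occurs negatively.

Its *cost* is the number of occurrences of controls and auxiliary variables outside the ports.

**Lemma 5.** *If $\Phi$ is true, $f$ has a normal encoding of cost at most $K$.*

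*Proof.* Take $I$ from Lemma 4. Give each slot its own auxiliary copy of the wires and its own auxiliary variables $y_j$. The encoding consists of $\Delta_I$ and, for each slot, the clauses
$$\neg s_\lambda\vee\neg G_\lambda\vee\lambda,\qquad \neg a_{j\lambda}\vee\neg\lambda\vee y_j,\qquad \neg w\vee y_j\ \ (j\in I),$$
and the ports
$$b_j\vee\neg y_j,\qquad s_\lambda\vee\neg w,\qquad a_{j\lambda}\vee\neg A_{j\lambda}.$$
It is normal, and its cost is at most $2W+2kR+R=K$.

*It entails $\Pi_0$.* All clauses follow directly by resolution, except $\neg w\vee b_j$ for $j\notin I$. If $w$ is true and $j\notin I$, then $u_{j\lambda}$ and $G_\lambda$ are true for some $\lambda$. In every slot, $s_\lambda$ and $a_{j\lambda}$ are true. Hence $\lambda$, $y_j$ and $b_j$ are true.

*Every model of $\Pi_0$ extends to it.* Let $y_j=b_j$, $A_{j\lambda}=w\wedge u_{j\lambda}$ and $H_{j\lambda}=u_{j\lambda}\wedge G_\lambda$. It remains to choose the $G_\lambda$ and the wires.

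If $w=1$, then $t=0$ and all row variables are true. Take an assignment to the wires that satisfies $\{\gamma_j\mid j\notin I\}$. Use it in every slot, and let $G_\lambda$ be the value of $\lambda$.

If $w=0$, let $G_\lambda=t$. In each slot, the clauses now require $\lambda$ when $t\wedge s_\lambda$ holds, and require $\neg\lambda$ when some $a_{j\lambda}\wedge\neg b_j$ holds. Clauses (1) and (2) say that no two of these requirements conflict. ∎

For the converse we recover much of this structure from an arbitrary normal encoding. All points considered from now on satisfy $\Delta$.

We write $\langle x_1,\dots,x_r\rangle$ for a point with $t=w=0$ in which exactly the listed slot variables are true, the other controls having some fixed value. Such a point is false if and only if the list contains two opposite arcs and neither of their row variables.

Let $x$ be a switch, and let $\alpha$ assign some other slot variables. We say that $\alpha$ *disables* $x$ if every true point that agrees with $\alpha$ and has $x=0$ remains true when $x$ is set to $1$.

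**Lemma 6.** *A switch $x$ is not disabled by:*

1. *an assignment to at most one slot variable, unless $x$ is an arc and the assignment makes its own row variable true;*
2. *an assignment to two switches that makes at least one of them false.*

*Proof.* Let $\alpha$ be such an assignment. We build a point with $w=0$, working in the slot of $x$.

- If $x=a_{j\lambda}$, choose a row $j'$ of the other sign such that $\alpha$ assigns neither $b_{j'}$ nor an arc of $j'$. Set $t=0$, $a_{j'\neg\lambda}=1$ and $b_j=b_{j'}=0$.
- If $x=s_\lambda$, choose in the same way a row $j$ of the sign of $\lambda$. Set $t=1$, $a_{j\lambda}=1$ and $b_j=0$.

Follow $\alpha$, make all remaining switches false, including $x$, and make all remaining row variables true. Setting $x$ to $1$ then violates (1) or (2). We show that the point itself is true.

Each clause of (1) and (2) contains two switches. A violated one would contain the chosen arc and a switch made true by $\alpha$. Then $\alpha$ assigns no row variable, so the only false row variables are those listed above. In the first case the clause is in (1) and has rows $j,j'$. In the second it is in (2) and has row $j$. Either way its other switch is $x$, which is false. ∎

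Fix a normal encoding, and let $\Psi$ be the set of its clauses without slot variables. Two facts follow from Lemma 6.

**(A)** *The clause containing $\neg x$, for a switch $x$, has the form $\neg x\vee\beta_x$, where $\beta_x$ is nonempty and has no slot variables.* If it contained $\neg x'$ for another switch, then $x'=0$ would disable $x$. It is not a unit clause because $\langle x\rangle$ is true.

**(B)** *No $\beta_x$ contains $\neg\hat x'$, for any slot variable $x'$.* Otherwise $\beta_x$ is true whenever $x'$ is false. Then $x$ is disabled by $x'=0$, or by the empty assignment if $x'=x$.

Call a switch *regular* if $\beta_x$ has exactly two literals. Call a variable *global* if it is a control or occurs in $\Psi$. The remaining auxiliary variables are *local*. The same terms are used for literals.

**Lemma 7.** *A normal encoding of cost at most $K$ has at most $13kR$ irregular switches and at most $17kR$ global variables.*

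*Proof.* Let $U$ be the set of switches $x$ for which $\beta_x$ is a single literal $\theta_x$. These switches save one literal each. We show that $\Psi$ has to pay for the saving.

Let $x\in U$. The literal $\theta_x$ is in no other $\beta_{x'}$, or $x=1$ would disable $x'$. By (B), it is in no port. It therefore occurs only in $\neg x\vee\theta_x$ and possibly in $\Psi$. The literal $\neg\theta_x$ is in no port other than that of $x$, because $\langle x\rangle$ is true.

No two literals $\theta_x$ are complementary, since there is a true point in which all slot variables are true. Hence they are on distinct variables. At most $R$ of these variables are controls. Divide the other members of $U$ into $U_1$ and $U_2$, according to whether the variable of $\theta_x$ occurs at most once or at least twice in $\Psi$.

We claim that, for $x\in U_1$, the variable of $\theta_x$ does occur in a clause $D_x\in\Psi$, and that these clauses are distinct. Suppose that this fails for $x$, and define $\alpha$ as follows.

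- If there is no $D_x$, let $\alpha$ be empty.
- If $D_x=D_{x'}$ for another $x'\in U_1$, and this clause contains $\theta_{x'}$, let $\alpha$ be $x'=1$. This forces $\theta_{x'}$.
- If it contains $\neg\theta_{x'}$ instead, let $\alpha$ be $x'=0$. This allows $\theta_{x'}$ to be made false in any model.

In each case, every true point that agrees with $\alpha$ has a model in which $\Psi$ holds whatever the value of $\theta_x$.

If $\neg\theta_x$ is in no $\beta_{x''}$, we can make both $x$ and $\theta_x$ true in such a model. Thus $\alpha$ disables $x$. If $\neg\theta_x\in\beta_{x''}$, then $x''\notin U$. When $x=0$ we can make $\theta_x$ false, so $\alpha$ together with $x=0$ disables $x''$. Both conclusions contradict Lemma 6, and the claim is proved.

No $D_x$ is a unit clause: $\theta_x$ would make the empty assignment disable $x$, and $\neg\theta_x$ would make $\langle x\rangle$ false. Hence $\|\Psi\|\ge2|U_1|$. Counting occurrences also gives $\|\Psi\|\ge|U_1|+2|U_2|$. Therefore
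$$|U|\le\tfrac34\|\Psi\|+R.$$

Let $\ell$ be the number of switches whose $\beta_x$ has at least three literals. The cost is at least $2W-|U|+\ell+\|\Psi\|$. Comparing this with $K$ gives
$$\tfrac14\|\Psi\|+\ell\le(2k+2)R\le4kR.$$
It follows that $|U|+\ell\le13kR$ and $\|\Psi\|+R\le17kR$. ∎

**Lemma 8.** *If $\Phi$ is false, $f$ has no normal encoding of cost at most $K$.*

*Proof.* Suppose that it has one. We identify the rows and the wires inside the encoding, and then exhibit a false point that it accepts.

**Rows.** Let $b$ be a row variable. We first show that the variable of $\hat b$ is not in the port of any other slot variable $x$. If $\hat x=\neg\hat b$, the encoding entails $x\vee b$, although $\langle\,\rangle$ is true. If $\hat x=\hat b$, take opposite arcs $a,a'$ different from $x$, with $a$ in the row of $b$. In a model of $\langle a,a',b\rangle$, the port of $x$ makes $\hat b$ false. We can then set $b$ to $0$, although $\langle a,a'\rangle$ is false.

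Call a row of a slot *good* if its $\hat b$ is local and all its arcs are regular. By Lemma 7, at most $30kR$ rows over all slots are bad.

Consider a good row. By (B) and the preceding argument, $\neg\hat b$ occurs only in the port of $b$. Thus $\hat b$ can be made true whenever $b$ is true. If $\hat b\in\beta_x$, then $b=1$ disables $x$, so $x$ is an arc of this row. In other words, $\hat b$ occurs only in the clauses $\neg a\vee\beta_a$ of the arcs of its own row.

It occurs in all of them. If $\hat b\notin\beta_a$, take an opposite arc $a'$ and a model of $\langle a,a',b\rangle$. The other arcs of the row are false there, so we could make both $\hat b$ and $b$ false. This again accepts $\langle a,a'\rangle$.

Each arc $a$ of a good row therefore has a clause
$$\neg a\vee\mu(a)\vee\hat b$$
for some literal $\mu(a)$.

**Wires.** Call a wire of a slot *bad* if $\mu(a)$ is global for some arc $a$ of this wire in a good row.

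Let $a$ and $a''$ be arcs in good rows that belong to different wires or different slots. We claim that $\mu(a)\ne\mu(a'')$. Let $a'$ be opposite to $a$. The point $\langle a',a''\rangle$ is true, and $\mu(a'')$ holds in its models. If the two literals were equal, we could set $a$ to $1$ and accept a false point. There are at most $34kR$ global literals, and hence at most $34kR$ bad wires over all slots.

Now let $a$ and $a'$ be opposite arcs of a good wire, both in good rows. Take a model of $\langle a'\rangle$, and make $a$ and the local literal $\mu(a)$ true. The point is now false, so a clause containing $\neg\mu(a)$ is violated.

This clause is not in $\Psi$, since $\mu(a)$ is local. It is not the port of $a$, which is satisfied. No other port contains $\neg\mu(a)$, since $\mu(a)$ holds in the models of $\langle a\rangle$. The only remaining possibility is $\neg a'\vee\beta_{a'}$. By (B), $\neg\mu(a)$ is not the literal $\hat b'$ of the row of $a'$. Hence
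$$\mu(a')=\neg\mu(a).\tag{4}$$

**The false point.** Some slot has at most $64k\le M/2$ bad rows and wires in total. It has good rows of both signs. By (4), each of its good wires $z$ has a literal $\zeta_z$ such that, in all good rows, $\mu(a_{jz})=\neg\zeta_z$ and $\mu(a_{j\neg z})=\zeta_z$.

Mark the bad rows and wires of this slot, and take $\eta$ from property 3 of Lemma 4. Consider the point with this $\eta$, with $w=1$ and $t=0$, and in which every slot has $b_j=s_\lambda=1$ and $a_{j\lambda}=u_{j\lambda}$. It is true. Take one of its models, and give each good wire $z$ of the chosen slot the value of $\zeta_z$.

This assignment falsifies a clause $\gamma_j$ that lies in a good row and contains only good wires. In the chosen slot, $\mu(a_{j\lambda})$ is therefore true for every $\lambda\in\gamma_j$. The other arcs of row $j$ are false. No clause needs $\hat b_j$, so we can make both $\hat b_j$ and $b_j$ false. The encoding then accepts a point with $w=1$ and $b_j=0$, contrary to (3). ∎

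To force encodings to be normal, we replace variables by long conjunctions. This is the device used in [BU11] to give weights to variables.

**Theorem 1.** *Given a formula $\Pi$, a set of variables $V$ and an integer $L$, deciding whether some formula of length at most $L$ is var-equivalent to $\Pi$ with respect to $V$ is $\Sigma^p_3$-complete. This holds even if $V$ is the set of all variables of $\Pi$.*

*Proof.* Membership: accept if $L\ge\|\Pi\|$. Otherwise, guess a formula of length at most $L$ and check var-equivalence. This check is in $\Pi^p_2$: for every model of either formula, there must be a model of the other that agrees with it on $V$.

Hardness: let $d=2K+1$. In $\Pi_0$, replace each slot variable $x$ by a conjunction $x_1\wedge\dots\wedge x_d$ of new variables, called the *members* of $x$. Distribute to obtain a formula $\Pi$, and let $V$ be the set of all its variables. Each clause of $\Pi_0$ has at most two positive slot variables, so $\Pi$ has polynomial length. If $S$ is the number of slot variables, let
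$$L=2dS+dW+K.$$

If $\Phi$ is true, the same substitution turns the encoding of Lemma 5 into an encoding of $\Pi$ of length at most $L$.

Conversely, take any encoding of $\Pi$ of length at most $L$. Keeping one member of each slot variable and setting the others to $1$ gives an encoding of $f$. We show that the members can be chosen to make this encoding normal and of cost at most $K$. Lemma 8 then implies that $\Phi$ is true.

Take the point with $w=1$, $t=0$, all members true, and $\eta$ as in property 1 of Lemma 4. It is true, and it becomes false when any single member $x_i$ is set to $0$. By Lemma 1, $x_i$ has a *private clause*, in which it is the only positive member and whose visible literals are all false at that false point. This clause contains a control or an auxiliary variable, because the same values of the members give a true point when $t=w=0$. *Charge* the occurrence of $x_i$ in this clause, and one occurrence of such a variable.

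By Lemma 6, each member of a switch also occurs negatively. Charge one such occurrence. We have charged $2dS+dW$ distinct occurrences, so at most $K$ are uncharged.

Call a member *tight* if all its occurrences are charged, and so are all occurrences in its private clause. An uncharged occurrence prevents at most two members from being tight. Since $d>2K$, every slot variable has a tight member.

If $x_i$ is a tight member of a switch, the only clause containing $\neg x_i$ has no positive member. Otherwise we could keep $x_i$ while setting that member to $1$. This would give an encoding of $f$ without the literal $\neg x$, contrary to Lemma 6.

Keep one tight member of each slot variable, and set the other members to $1$. The private clauses of the other members disappear. A negative member in the private clause of a kept member is not tight, so that literal disappears as well. The remaining private clauses are thus ports, and the encoding is normal. Outside the ports, all occurrences of controls and auxiliary variables are uncharged. The cost is therefore at most $K$. ∎

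With the same input and the same measure of size, but without new variables, the problem is $\Sigma^p_2$-complete [Uma01]. Permission to add variables is by itself responsible for one level of the hierarchy.

### 3.2 Number of Clauses

When clauses are counted, long clauses are cheap and the preceding analysis does not apply. We use Lemma 1 instead, which turns an encoding into a solution of a succinct set basis problem [Sto75]. A geometric construction makes the optimum of that problem proportional to the size of a smallest hitting set. The resulting lower bound is exact, so it also applies to checking optimality. In this subsection the given formula contains auxiliary variables.

**Theorem 2.** *For every $\epsilon>0$, one can compute from $\Phi$ in polynomial time a set $V$ and a formula $\Pi$ with $m>1$ clauses such that, with respect to $V$:*

1. *if $\Phi$ is true, some formula with at most $m^{2/3+\epsilon}$ clauses is var-equivalent to $\Pi$;*
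2. *if $\Phi$ is false, every formula var-equivalent to $\Pi$ has at least $m$ clauses.*

*Proof.* Apply Lemma 3 with an integer $C\ge\max(2,1/\epsilon)$. Let $h=M/2$ and $F=\{M+1,\dots,M+h\}$. The elements of $[M]\cup F$ are called *directions*. An *edge* is a set $E(e)\cup\{j\}$ with $e$ valid and $j\in F$.

The set $F$ intersects all edges. If $\Phi$ is true, so does a set $I$ of at most $k$ directions. If $\Phi$ is false, no set of fewer than $h$ directions does, because such a set misses an element of $F$ and more than half of $[M]$.

**The geometry.** Choose a prime $p$ with $3M/2<p\le3M$, and regard the directions as distinct finite slopes in the plane $\mathbb F_p^2$. A *site* is a pair $x=(x_1,x_2)$ of elements of this plane. There are $p^4$ sites. We use two kinds of sets of sites.

- A *slab* is a set $\{x\mid x_r=u\}$, with $r\in\{1,2\}$ and $u\in\mathbb F_p^2$. There are $2p^2$ slabs.
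- A *tile* of direction $i$ is a product of two lines of slope $i$. The $p^2$ tiles of one direction partition the sites.

Let $x$ be a site and $A$ a set of directions. Let $\mathcal B(x,A)$ consist of the slabs $\{x'\mid x'_r=u\}$ such that $u\ne x_r$ and the line through $u$ and $x_r$ has its slope in $A$. None of these slabs contains $x$.

There is a *data variable* $d_x$ for each site and $d_B$ for each slab. For slabs $B$ and tiles $T$, define the clauses
$$\sigma_B=d_B\vee\bigvee_{x\in B}d_x,\qquad \sigma_T=\bigvee_{x\in T}d_x,\qquad \rho(x,A)=d_x\vee\bigvee_{B\in\mathcal B(x,A)}\sigma_B.$$
If $T$ contains $x$ and has its direction in $A$, every other site of $T$ lies in a slab of $\mathcal B(x,A)$. For every such tile,
$$\rho(x,A)\equiv\sigma_T\vee\bigvee_{B\in\mathcal B(x,A)}\sigma_B.\tag{5}$$

**A function with many encodings.** A further group of visible variables forms an *address*. Each of its values names either a slab $B$ or a triple $(e,j,x)$, with $j\in F$ and $x$ a site. In the second case, write $A=E(e)\cup\{j\}$. Define a function $g$ of the address and the data:

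- at a slab $B$, it is $\sigma_B$;
- at a triple with $e$ valid, it is $\rho(x,A)$;
- at any other triple, it is true.

Let $J$ be any set of directions that intersects all edges. Use a string $q$ of $O(\log p)$ auxiliary variables to name a slab, a tile, or nothing. Let $\Gamma_J$ be the Tseitin clauses, with the output made true, of a circuit that reads the address, $q$ and an auxiliary string $o$. The circuit accepts in the following cases:

- the address is a slab, and $q$ names it;
- the address is a triple, and $q$ names a slab of $\mathcal B(x,A)$;
- the address is a triple, and $q$ names a tile that contains $x$ and has its direction in $A\cap J$;
- the address is a triple, $q$ names nothing, and $Q(e,o)=1$.

Besides $Q$, this needs only arithmetic modulo $p$ and lookups in tables of $O(M)$ bits. Thus $\Gamma_J$ has $O(kM^2)$ clauses and variables.

Let $\Sigma_J$ contain the clause $(q\ne X)\vee\sigma_X$ for each slab $X$, and for each tile $X$ with direction in $J$. Here $q\ne X$ is the clause saying that $q$ differs from the name of $X$. We have $|\Sigma_J|=(|J|+2)p^2$. Since $J$ intersects all edges, (5) shows that $\Gamma_J\cup\Sigma_J$ encodes $g$.

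**The formula.** We start from $\Gamma_F\cup\Sigma_F$, which is computable in polynomial time. We treat $\Gamma_F$ as in the irredundant version of a set of clauses defined in [Lib05], but with two private variables for each clause.

Let $U$ contain both unit clauses on each auxiliary variable. Regard $U$ and $\Gamma_F$ as disjoint lists. For each clause $\delta$ in either list, introduce two visible *guards* $c_\delta$ and $c'_\delta$, and let $\Lambda$ consist of all clauses $c_\delta\vee\delta$ and $c'_\delta\vee\delta$.

The *main setting* makes all guards of $\Gamma_F$ false and all guards of $U$ true. Let $\nu$ be the clause on the guards that is false only in this setting. Define
$$\Pi=\Lambda\cup\{\nu\vee\delta\mid\delta\in\Sigma_F\}.$$
The set $V$ consists of the address, the data and the guards. In the main setting $\Pi$ encodes $g$, and in every other setting it reduces to $\Lambda$. Its number of clauses is
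$$m=|\Lambda|+2p^2+hp^2\ge M^3.$$

**If $\Phi$ is true.** Write $\Gamma_I\cup\Sigma_I$ on fresh auxiliary variables, and take
$$\Lambda\cup\{\nu\vee\delta\mid\delta\in\Gamma_I\cup\Sigma_I\}.$$
Outside the main setting, this formula reduces to $\Lambda$. In the main setting it encodes $g$, because $\Lambda$ reduces to $\Gamma_F$, which is satisfiable whenever $g$ is true. It is therefore var-equivalent to $\Pi$. It has $O(kM^2)=O(M^{2+\epsilon})$ clauses. For $M$ large, this is at most $M^{2+3\epsilon}\le m^{2/3+\epsilon}$.

**If $\Phi$ is false.** Let $\Pi'$ be var-equivalent to $\Pi$. We find three disjoint families of clauses of $\Pi'$, of sizes at least $|\Lambda|$, $2p^2$ and $hp^2$.

*First family.* Let $\mathcal G$ be the set of clauses of $\Pi'$ that have no positive data literal. Let $n(D)$ be the number of positive guards in a clause $D$.

Fix a guard $c$ of a clause $\delta$. Make all data true, choose an address that falsifies the address literals of $\delta$, and set $c=0$. For each auxiliary literal $\lambda$ of $\delta$, choose independently and uniformly one of the two guards of $\neg\lambda\in U$, and set it to $0$. Set all other guards to $1$.

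The resulting point is always false, and it becomes true when $c$ is set to $1$. By Lemma 1, some $D\in\mathcal G$ contains $c$ and has all its positive guards false. For a fixed $D$ containing $c$, this has probability at most $2^{1-n(D)}$. Hence
$$\sum_{D\in\mathcal G,\ c\in D}2^{1-n(D)}\ge1.$$
There are $|\Lambda|$ guards. Summing over them gives
$$|\Lambda|\le\sum_{D\in\mathcal G}n(D)\,2^{1-n(D)}\le|\mathcal G|.$$

*Second family.* From now on the guards have the main setting. Let the address be a slab $B$. Make the variables of $\sigma_B$ false and all other data true. Lemma 1, applied to $d_B$, gives a clause $D_B$ that contains $d_B$ and whose positive data literals all belong to $\sigma_B$. These $2p^2$ clauses are distinct, and none is in $\mathcal G$.

*Third family.* Let $x$ be a site and $A$ an edge. Say that a clause *serves* $(x,A)$ if it contains $d_x$ and all its positive data literals belong to $\rho(x,A)$.

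Every such pair is served by a clause of $\Pi'$. To see this, choose an address at which $g$ is $\rho(x,A)$, make exactly the data variables of this clause false, and apply Lemma 1 to $d_x$.

A serving clause is not in $\mathcal G$. It is not a $D_B$ either: $d_x\in D_B$ implies $x\in B$, and then $d_B$ is not in $\rho(x,A)$. It remains to show that there are at least $hp^2$ serving clauses.

For distinct sites $x,x'$, let $\mathrm{Dir}(x,x')$ be the set of directions that are the slope of the line through $x_r$ and $x'_r$ for some $r$ with $x_r\ne x'_r$. This set has at most two elements. If $D$ serves $(x,A)$, then
$$\mathrm{Dir}(x,x')\cap A\ne\emptyset\quad\text{for all }x'\ne x\text{ with }d_{x'}\in D.\tag{6}$$

Call $x$ a *center* of $D$ if $D$ serves $(x,A)$ for some edge $A$. A center is *rich* if $|\mathrm{Dir}(x,x')|=2$ for all $x'\ne x$ with $d_{x'}\in D$, and *poor* otherwise. Give the pair $(D,x)$ weight $h$ if $x$ is a rich center of $D$, and weight $1$ if it is a poor one.

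Every site receives total weight at least $h$. This is clear if it is a rich center of some clause. Otherwise, each clause $D$ with center $x$ contains some $d_{x'}$ such that $\mathrm{Dir}(x,x')$ is a single direction. By (6), this direction belongs to every edge $A$ for which $D$ serves $(x,A)$. The directions so obtained intersect all edges, and therefore there are at least $h$ of them.

Every clause receives total weight at most $p^2$. Map each of its centers $(x_1,x_2)$ to the pair of abscissas of $x_1$ and $x_2$, a cell of a $p\times p$ grid. No direction is vertical, so the map is injective by (6). For the same reason, a rich center shares neither its row nor its column of the grid with another center. If there are $\ell$ rich centers, then $\ell\le p$ and there are at most $(p-\ell)^2$ poor ones. Since $h\le p$, the weight is at most
$$(p-\ell)^2+h\ell\le p(p-\ell)+p\ell=p^2.$$

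The total weight is at least $hp^4$, so there are at least $hp^2$ serving clauses. Together, the three families give $|\Pi'|\ge m$. ∎

**Corollary 1.** *Let the input be a formula $\Pi$ of $m$ clauses and a set $V$, where $\Pi$ may contain variables outside $V$.*

1. *Deciding whether some var-equivalent formula has at most a given number of clauses is $\Sigma^p_3$-complete.*
2. *Deciding whether no var-equivalent formula has fewer than $m$ clauses is $\Pi^p_3$-complete.*
3. *For every $0<\epsilon<1/3$, approximating the least number of clauses of a var-equivalent formula within a factor $m^{1/3-\epsilon}$ is $\Sigma^p_3$-hard.*

*Proof.* Membership: only formulae with fewer than $m$ clauses need to be considered. By Lemma 2, they may be assumed to have fewer than $m$ auxiliary variables, and hence polynomial length. Guess one and check var-equivalence in $\Pi^p_2$.

Hardness: the first two claims follow from Theorem 2 with any $\epsilon<1/3$, using the bound $m-1$ for the first. The third follows from Theorem 2 with $\epsilon/2$ in place of $\epsilon$. ∎

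Clauses that are redundant under var-equivalence can be deleted one after another, with one $\Pi^p_2$ query for each clause. The corollary bounds what any procedure of this power can achieve. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an oracle for var-equivalence always comes within a factor $m^{1/3-\epsilon}$ of the least number of clauses, whatever clauses and variables it adds.

## 4 Conclusions

Minimizing a CNF formula under var-equivalence is $\Sigma^p_3$-complete, whether literals or clauses are counted. For literals, this holds even when the given formula has no auxiliary variables. For clauses, with auxiliary variables in the input, it is hard to distinguish an optimal encoding from one that can be shrunk by a polynomial factor.

Some cases remain open. We have not determined the complexity of minimizing the number of clauses when the input has no auxiliary variables. For the number of literals, we have not determined the complexity of checking optimality or of approximating the optimum within a constant factor. Both reductions produce long clauses, and do not cover encodings whose clauses must have bounded length.
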